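# Regular languages under unbounded systematic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under systematic noise of level $k$, a learner receives all the words at edit distance at most $k$ from the target language. Raising the level can make two languages look identical. We show that, for regular languages, this happens by an explicit level or never: if two automata with $n$ states can be told apart at a level $T_n=2^{O(n^2\log n)}$, they can be told apart at every level. An exponential bound is necessary, and deciding which case holds is PSPACE-complete, even for deterministic automata. We deduce a characterisation of the classes of regular languages of finite elasticity that are identifiable in the limit under any amount of noise, whether or not the learner knows the level. We also determine, for an arbitrary language, the limit of the process that adds more and more noise before removing it.

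**Keywords:** Identification in the limit, regular languages, systematic noise, edit distance, min-plus automata.

## 1 Introduction

Grammatical inference seeks to recover a language from examples, and Gold's identification in the limit [1, 2] says what it means to succeed. Noise raises a question that comes before any algorithm: do the corrupted data still determine the language?

Tantini, de la Higuera and Janodet [3] study this question for *systematic* noise, where the target $L$ is replaced by the set $N_k(L)$ of all the words within edit distance $k$ of it. They propose two methods. The first, reduction, learns $N_k(L)$ and then recovers $L$. The second cleans the examples, possibly after adding more noise, and applies to languages that are closed in a pretopological sense. They observe that noise can make distinct regular languages indistinguishable, turn for this reason to balls of words, and leave open both complexity and the search for richer robust classes.

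Balls were later studied with correction queries [4]. Other work on noise lets a text contain incorrect words [5], separates noise from data by frequencies [6], or replaces identification by generation [7]. Closest to [3] are the neighbour systems of Mukouchi and Sato [8], which also use neighbourhoods of languages. As far as we know, it has remained open whether one can decide which regular languages stay distinguishable under every level of noise.

The closest results in automata theory concern bounded repair. Benedikt, Puppis and Riveros [9] decide whether $K\subseteq N_k(L)$ for some $k$. This problem is coNP-complete for deterministic automata and PSPACE-complete in general, and its decidability extends to context-free $K$ [10]. Asymptotic distances between languages have also been studied [11]. These questions are insensitive to a bounded number of extra operations. With noise on both sides, a single operation matters, since $N_k(K)\subseteq N_k(L)$ means that $d(w,L)\le\max(k,d(w,K))$ for every word $w$. This is an exact comparison of functions computed by min-plus automata. For such automata, boundedness [12] and approximate comparison [13] are decidable, but exact comparison is undecidable in general [14].

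Our main result is that noise has a threshold (Section 3). Beyond a level that depends only on the number of states, two regular languages can no longer become indistinguishable, and even the distance between their noisy versions stops changing. The proof turns one sufficiently noisy witness into arbitrarily noisy ones without losing a single unit of distance.

We then return to the two methods of [3]. For reduction, we show that resistance to every level of noise, known or unknown, is a decidable condition on pairs of languages, as soon as the class has finite elasticity (Section 4). For denoising, we describe exactly which words are accepted when more and more noise is added (Section 5). The lower bounds are proved in the appendix.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word, and $|w|_a$ the number of occurrences of the letter $a$ in $w$. The edit distance $d(u,v)$ is the least number of insertions, deletions and substitutions of letters that turn $u$ into $v$. We put $d(w,L)=\min_{x\in L}d(w,x)$, with $d(w,\emptyset)=\infty$, and $B_k(x)=\{w:d(x,w)\le k\}$. Target languages are assumed nonempty throughout.

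**Definition 1 (Systematic noise [3]).** *The $k$-noise of $L$ is $N_k(L)=\{w:d(w,L)\le k\}$. A $k$-noisy text for $L$ is an infinite sequence of words whose set of terms is $N_k(L)$.*

Note that $N_j(N_k(L))=N_{j+k}(L)$.

**Definition 2 (Identification).** *A class $\mathcal L$ is* identifiable at level $k$ *if there is an algorithm which, for every $L\in\mathcal L$ and every $k$-noisy text for $L$, outputs a representation of $L$ on all but finitely many prefixes of the text. It is* identifiable at unknown level *if one algorithm, which is not given $k$, does this for all $k$.*

Automata are nondeterministic unless stated otherwise. They have no $\lambda$-transitions, and we remove the states that lie on no accepting path. Fix an automaton for $L$ with at most $n$ states. Let $L_{pq}$ be the set of labels of paths from $p$ to $q$, and write $p\leadsto q$ if $L_{pq}\ne\emptyset$. As in Wagner's correction algorithm [15], we use

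$$M_w(p,q)=d(w,L_{pq}),\qquad F_w(q)=\min_{p\text{ initial}}M_w(p,q),\qquad G_w(p)=\min_{q\text{ final}}M_w(p,q).$$

The row vector $F_w$ and the column vector $G_w$ have finite entries. The entry $M_w(p,q)$ is finite exactly when $p\leadsto q$, and in that case $M_\lambda(p,q)\le n-1$.

Products are taken in the min-plus sense, $(AB)(p,q)=\min_s\,(A(p,s)+B(s,q))$. They preserve entrywise inequalities. Since $d(uv,y)=\min_{y=y_1y_2}(d(u,y_1)+d(v,y_2))$, we have

$$M_{uv}=M_uM_v,\qquad F_{uv}=F_uM_v,\qquad G_{uv}=M_uG_v,\qquad d(uvw,L)=F_uM_vG_w. \tag{1}$$

We also need to record where the noise has been applied.

**Definition 3 (Script).** *A* mark *is a pair $(\alpha,\beta)$ with $\alpha,\beta\in\Sigma\cup\{\lambda\}$. A* script *$\sigma$ is a finite sequence of letters and marks, and $\|\sigma\|$ is its number of marks. The words $\mathrm{in}(\sigma)$ and $\mathrm{out}(\sigma)$ are obtained by replacing every mark by its first and second component respectively. To* undo *a mark is to replace it by its first component.*

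Marks with $\alpha=\beta$ are allowed. Thus $d(x,w)\le k$ if and only if some script with exactly $k$ marks has input $x$ and output $w$.

**Lemma 1.** *Let $c\in\mathbb Z$. The inequality $d(\mathrm{out}(\sigma),L)\ge\|\sigma\|+c$ is preserved when marks of $\sigma$ are undone.*

*Proof.* Undoing a mark lowers the right side by one. It changes the output by at most one operation, so it lowers the left side by at most one. ∎

## 3 The noise threshold

**Definition 4.** *Two languages $K$ and $L$ are* confused at level $k$ *if $N_k(K)=N_k(L)$. They are* distinguishable *if they are confused at no level. They are* separated *if $N_i(K)\ne N_j(L)$ for all $i,j$.*

Languages confused at one level are confused at all higher levels. Their distance from each other does not tell whether this will happen.

*Example 1.* Over $\{a,b\}$, let $K=a^*b^*$, let $L_1$ consist of the words of even length in $K$, and let $L_2=a^+b^*$. Both are at Hausdorff distance 1 from $K$.

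The languages $K$ and $L_1$ are confused at level 1. Indeed, a word of $N_1(K)\setminus K$ can be corrected both by a deletion and by a substitution, and one of the two results has even length.

The languages $K$ and $L_2$ are distinguishable. Consider $b^{k+1}a^k\in N_k(K)$. To correct it into $L_2$, one must either edit every $b$, or edit every $a$ and also create an $a$ at the front. Both cost at least $k+1$.

For $n\ge1$ and $c\in\mathbb Z$, put

$$H=n^{2n+1},\qquad m=n(H+4)+\max(0,-c),\qquad T(n,c)=H\,(nm^n+1).$$

For $c\ge0$ the number $T(n,c)$ does not depend on $c$. We call it $T_n$, so that $T_n=2^{O(n^2\log n)}$.

**Theorem 1.** *Let $K$ and $L$ be accepted by automata with at most $n$ states. The Hausdorff distance between $N_k(K)$ and $N_k(L)$ is the same for all $k\ge T_n$. In particular, $K$ and $L$ are distinguishable if and only if $N_{T_n}(K)\ne N_{T_n}(L)$.*

We prove a one-sided statement, which will also let us compare different levels. Let

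$$g_{K,L}(k)=\sup\{d(w,L)-k: w\in N_k(K)\}\in\mathbb Z\cup\{\infty\}.$$

This function is nonincreasing, since every word of $N_{k+1}(K)$ is within distance 1 of $N_k(K)$. Moreover, $N_i(K)\subseteq N_j(L)$ if and only if $g_{K,L}(i)\le j-i$.

**Theorem 2.** *Let $K$ and $L$ be accepted by automata with at most $n$ states, and let $c\in\mathbb Z$. If $g_{K,L}(T(n,c))\ge c$, then $g_{K,L}(k)\ge c$ for every $k$.*

Three lemmas are needed. In all of them, $M$, $F$ and $G$ refer to the automaton of $L$. The vectors $F_w$ may take infinitely many values, so they need not repeat along a word. The first lemma shows that a repetition modulo $n$ is enough to pump without getting closer to $L$.

**Lemma 2.** *If $F_{uv}\equiv F_u \pmod n$, then $F_uM_v^{\,r}\ge F_{uv}\ge F_u$ for all $r\ge1$. If $G_{vu}\equiv G_u\pmod n$, then $M_v^{\,r}G_u\ge G_{vu}\ge G_u$ for all $r\ge1$.*

*Proof.* For each $q$ there is $p\leadsto q$ with $F_{uv}(q)=F_u(p)+M_v(p,q)\ge F_u(p)$. As $F_u=F_uM_\lambda$, we also have $F_u(q)\le F_u(p)+n-1$. Hence $F_{uv}(q)>F_u(q)-n$, and the congruence gives $F_uM_v\ge F_u$. Multiplying repeatedly by $M_v$ shows that the sequence $F_uM_v^{\,r}$ is nondecreasing. The second statement is symmetric. ∎

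A *cut* of a word is a factorisation of it into a prefix and a suffix.

**Lemma 3.** *If the cuts of a word $\sigma$ are coloured with at most $H$ colours, then $\sigma=\zeta_1\alpha_1\zeta_2\cdots\alpha_{h-1}\zeta_h$, where $1\le h\le H$, the $\alpha_i$ are single symbols, and the two ends of each (possibly empty) $\zeta_i$ have the same colour.*

*Proof.* Let $\zeta_1$ run from the first cut to the last cut of the same colour. If symbols remain, call the next one $\alpha_1$ and continue with the rest, where that colour no longer occurs. ∎

The next argument is of the kind used for bounded repair [9].

**Lemma 4.** *Let $z_1,\dots,z_j$ be words, let $a_1,\dots,a_{j-1}\in\Sigma\cup\{\lambda\}$, and suppose that*

$$M_{z_1^ra_1z_2^r\cdots a_{j-1}z_j^r}(p,q)<r.$$

*If $u_i$ is a factor of $z_i$ for each $i$, and if $p'\leadsto p$ and $q\leadsto q'$, then $M_{u_1a_1u_2\cdots a_{j-1}u_j}(p',q')\le n(j+1)$.*

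*Proof.* Expand the first matrix as a product by (1), and choose intermediate states that attain the minimum. For each $i$, one of the $r$ copies of $z_i$ has cost 0 and therefore labels a path. So $u_i$ labels a path from some $s_i$ to some $t_i$, with $p'\leadsto s_1$, $t_i\leadsto s_{i+1}$ and $t_j\leadsto q'$. Complete these into a path from $p'$ to $q'$ with $j+1$ connecting paths of length less than $n$. The label of each connecting path is within distance $n$ of any word of length at most 1. ∎

The proof of Theorem 2 pumps twice. It first pumps the clean word, which makes some states of the automaton of $L$ too expensive to use. On the remaining states, the noise can be corrected only a bounded amount more cheaply than by undoing it. This bound then allows us to pump the noise.

*Proof (of Theo. 2).* Write $T=T(n,c)$ and fix $k$. By hypothesis there is a script $\sigma$ with

$$\|\sigma\|=T,\qquad \mathrm{in}(\sigma)\in K,\qquad d(\mathrm{out}(\sigma),L)\ge T+c.$$

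We shall construct $k'\ge k$ and $w'\in N_{k'}(K)$ with $d(w',L)\ge k'+c$. This suffices, because $g_{K,L}$ is nonincreasing.

*Step 1: a loop with many marks.* Fix an accepting path for $\mathrm{in}(\sigma)$ in the automaton of $K$. Each cut $\sigma=\sigma'\sigma''$ determines a state on this path, its *$K$-state*. Colour the cut by its $K$-state and by the residues modulo $n$ of $F_{\mathrm{in}(\sigma')}$ and $G_{\mathrm{in}(\sigma'')}$. There are at most $H$ colours, so Lemma 3 gives $\sigma=\zeta_1\alpha_1\cdots\alpha_{h-1}\zeta_h$ with $h\le H$.

The $\alpha_i$ account for fewer than $H$ marks. Hence some $\zeta=\zeta_j$ has at least $nm^n$ marks. Put $z_i=\mathrm{in}(\zeta_i)$, $a_i=\mathrm{in}(\alpha_i)$, and

$$x_0=z_1a_1\cdots z_{j-1}a_{j-1},\qquad x_1=a_jz_{j+1}\cdots a_{h-1}z_h.$$

For every factorisation $\zeta=\mu\nu\mu'$, we may undo all the marks outside $\nu$. Lemma 1 gives

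$$F_{x_0\mathrm{in}(\mu)}\;M_{\mathrm{out}(\nu)}\;G_{\mathrm{in}(\mu')x_1}\ \ge\ \|\nu\|+c. \tag{2}$$

*Step 2: pumping the clean word.* Let $r=k+T+|c|$ and

$$X=z_1^ra_1z_2^r\cdots a_{j-1}z_j^r,\qquad Y=z_j^ra_jz_{j+1}^r\cdots a_{h-1}z_h^r.$$

Note that $z_j^r$ occurs in both words. Apply Lemma 2 to $z_1,\dots,z_j$ from left to right, and to $z_h,\dots,z_j$ from right to left. Since products preserve inequalities, we obtain

$$F_X\ge F_{x_0z_j}\ge F_{x_0},\qquad G_Y\ge G_{z_jx_1}\ge G_{x_1}. \tag{3}$$

Let $U$ be the set of states $q$ of the automaton of $L$ for which there exist $p,p'$ with

$$p\leadsto q\leadsto p',\qquad F_X(p)<r,\qquad G_Y(p')<r.$$

The set $U$ may be empty. For any script $\nu$, define the $U\times U$ matrix

$$A_\nu(p,q)=M_{\mathrm{out}(\nu)}(p,q)-\|\nu\|.$$

A state on a path between two states of $U$ belongs to $U$. Therefore $A_{\mu\nu}=A_\mu A_\nu$ for all scripts $\mu,\nu$.

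Let $\zeta=\mu\nu\mu'$ and $p,q\in U$. The words $\mathrm{in}(\mu)$ and $\mathrm{in}(\mu')$ are factors of $z_j$. Lemma 4, applied to $X$ and to $Y$, thus gives

$$F_{x_0\mathrm{in}(\mu)}(p)\le n(j+1),\qquad G_{\mathrm{in}(\mu')x_1}(q)\le n(h-j+2).$$

With (2), this yields a bound that does not depend on $r$:

$$A_\nu(p,q)\ \ge\ c-n(H+3)\ \ge\ n-m\qquad\text{for every factor $\nu$ of $\zeta$.} \tag{4}$$

*Step 3: pumping the noise.* For a script $\mu$, let $\Phi_\mu=(F_X|_U)\,A_\mu$. This is a vector of integers indexed by $U$.

Let $\mu\nu$ be a prefix of $\zeta$ and let $q\in U$. There is $p\in U$ with $p\leadsto q$ and $\Phi_{\mu\nu}(q)=\Phi_\mu(p)+A_\nu(p,q)$. Since $\Phi_\mu=\Phi_\mu A_\lambda$, we have $\Phi_\mu(q)\le\Phi_\mu(p)+n-1$. By (4),

$$\Phi_{\mu\nu}(q)>\Phi_\mu(q)-m. \tag{5}$$

The script $\zeta$ has $nm^n+1$ prefixes with pairwise different numbers of marks. Two of them end in the same $K$-state and have vectors $\Phi$ that are congruent modulo $m$. Call them $\mu$ and $\mu\nu$, so that $\|\nu\|\ge1$, and write $\zeta=\mu\nu\mu'$. The congruence and (5) give $\Phi_\mu A_\nu\ge\Phi_\mu$. It follows that $\Phi_\mu A_\nu^{\,t}\ge\Phi_\mu A_\nu$, and hence

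$$\Phi_{\mu\nu^t\mu'}\ge\Phi_\zeta\qquad\text{for all }t\ge1. \tag{6}$$

Choose the least $t\ge1$ such that $\zeta'=\mu\nu^t\mu'$ has at least $k$ marks, and put $k'=\|\zeta'\|$. Then $k\le k'\le k+T$, so $k'+c\le r$.

*Step 4: the new witness.* Let $w'=X\,\mathrm{out}(\zeta')\,Y$. The word $X\,\mathrm{in}(\zeta')\,Y$ is obtained by repeating cycles of the accepting path fixed in Step 1. It is therefore in $K$, and $w'\in N_{k'}(K)$. By (1), there are states $p\leadsto q$ with

$$d(w',L)=F_X(p)+M_{\mathrm{out}(\zeta')}(p,q)+G_Y(q).$$

If $F_X(p)\ge r$ or $G_Y(q)\ge r$, then $d(w',L)\ge r\ge k'+c$. Otherwise $p,q\in U$, and

$$
\begin{aligned}
d(w',L)-k'&\ge\Phi_{\zeta'}(q)+G_Y(q)\\
&\ge\Phi_\zeta(q)+G_Y(q)&&\text{by (6)}\\
&\ge F_XM_{\mathrm{out}(\zeta)}G_Y-\|\zeta\|\\
&\ge F_{x_0}M_{\mathrm{out}(\zeta)}G_{x_1}-\|\zeta\|&&\text{by (3)}\\
&\ge c&&\text{by (2) for the whole of }\zeta.
\end{aligned}
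$$

This completes the proof. ∎

*Proof (of Theo. 1).* We have $d(w,N_k(L))=\max(0,d(w,L)-k)$. The Hausdorff distance between $N_k(K)$ and $N_k(L)$ is thus $\max(0,g_{K,L}(k),g_{L,K}(k))$. It is nonincreasing in $k$. By Theorem 2, applied to every $c\ge1$ and in both directions, it does not decrease after $T_n$. It is zero exactly when the two sets are equal. ∎

We now compare different levels. A language is *thin* if some word $f$ is a factor of none of its words.

**Lemma 5.** *Let $L$ be accepted by an automaton with at most $n$ states. If $L$ is not thin, then $N_{2n}(L)=\Sigma^*$. If $L$ is thin, with missing factor $f$, then no word of $N_k(L)$ contains $f^{k+1}$, and $N_k(L)\subsetneq N_{k+1}(L)$ for all $k$.*

*Proof.* In the first case, every word labels a path, which can be extended to an accepting path by fewer than $n$ letters on each side. In the second case, $k$ operations leave one of $k+1$ disjoint copies of $f$ intact. So $N_k(L)\ne\Sigma^*$, and a sequence of operations leading from $L$ to a word outside $N_k(L)$ passes through a word at distance exactly $k+1$. ∎

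**Theorem 3.** *Let $K$ and $L$ be thin and accepted by automata with at most $n$ states. Put $D=n(n+1)$ and $T'=T(n,-D)$. Then $K$ and $L$ fail to be separated if and only if, for some $0\le e\le D$,*

$$N_{T'}(K)=N_{T'+e}(L)\quad\text{or}\quad N_{T'}(L)=N_{T'+e}(K).$$

*Proof.* The condition is clearly sufficient. Conversely, by symmetry, suppose that $N_i(K)=N_{i+e}(L)$ with $e\ge0$.

Take $x\in K$ and colour its cuts by the states of an accepting path. Lemma 3 gives $x=z_1a_1\cdots a_{h-1}z_h$ with $h\le n$. For $r=i+e+1$, the word $z_1^ra_1\cdots a_{h-1}z_h^r$ lies in $K$, so its distance to $L$ is less than $r$. Lemma 4 gives $d(x,L)\le D$. Hence $N_{i+e}(L)=N_i(K)\subseteq N_{i+D}(L)$, and $e\le D$ by Lemma 5.

We have $g_{K,L}(i)<e+1$ and $g_{L,K}(i+e)<1-e$. Both $T(n,e+1)$ and $T(n,1-e)$ are at most $T'$. Theorem 2 and monotonicity give $g_{K,L}(T')\le e$ and $g_{L,K}(T'+e)\le-e$. These are the two inclusions of $N_{T'}(K)=N_{T'+e}(L)$. ∎

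**Theorem 4.** *Given two automata, it is PSPACE-complete to decide whether their languages are distinguishable, and also whether they are both thin and separated. Both problems remain hard for deterministic automata over six letters.*

*Over the same alphabet, for every $m\ge1$, there are two deterministic automata with $O(m^2)$ states whose languages are confused at some level, but at no level below $2^m$.*

*Proof.* Let $i$ and $j$ be written in binary. To verify that $N_i(K)\ne N_j(L)$, guess a word letter by letter and maintain its vector $F$ for each automaton, with entries truncated at $i+1$ and $j+1$ respectively. The update (1) is compatible with truncation because all entries are nonnegative. This takes polynomial space, so equality is in PSPACE by Savitch's theorem.

The numbers $T_n$ and $T'$ have polynomially many digits. Theorem 1, Lemma 5 and Theorem 3 therefore reduce both problems to polynomially many such tests. The lower bounds are proved in the appendix. ∎

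## 4 Learning by reduction

The reduction method identifies the noisy language first. We can now say when it works under any amount of noise.

A class has *finite elasticity* [16, 17] if every language $X$ has a finite subset $S$ such that each member of the class containing $S$ contains $X$. This is an equivalent form of the usual definition, and it is the standard sufficient condition for learning from clean text. Every finite class satisfies it.

**Theorem 5.** *Let $\mathcal L$ be a class of at least two regular languages, of finite elasticity, given by a computable enumeration of automata.*

1. *$\mathcal L$ is identifiable at every level if and only if its members are pairwise distinguishable.*
2. *$\mathcal L$ is identifiable at unknown level if and only if its members are thin and pairwise separated.*

*In each case, $\mathcal L$ is identifiable if and only if all its two-element subclasses are, and the condition on a pair is decidable in polynomial space.*

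We first check that noise preserves finite elasticity. This is a case of a theorem of Kanazawa [18], and we include the short proof.

**Lemma 6.** *If $\mathcal L$ has finite elasticity, so does $\{N_j(K):K\in\mathcal L\}$ for each $j$.*

*Proof.* Suppose that $X=\{w_1,w_2,\dots\}$ has no suitable finite subset. Consider the sequences $(x_1,\dots,x_t)$ with $x_i\in B_j(w_i)$ whose terms all lie in some $K\in\mathcal L$ such that $X\not\subseteq N_j(K)$. They form an infinite, finitely branching tree, which has an infinite branch $x_1,x_2,\dots$ By finite elasticity, for some $t$, every $K\in\mathcal L$ containing $x_1,\dots,x_t$ contains the whole branch. Every such $K$ satisfies $X\subseteq N_j(K)$, a contradiction. ∎

*Proof (of Theo. 5).* Two different targets cannot share a text. So distinguishability is necessary in (1), and separation in (2).

For thinness we use Gold's argument [1]. Suppose that a learner succeeds at unknown level and that $K\in\mathcal L$ is not thin. By Lemma 5, $\Sigma^*$ is a noisy version of $K$. Take $L\ne K$ in $\mathcal L$ and build a text in stages. At each stage, append the next word of an enumeration of $\Sigma^*$. The words written so far lie in some $N_j(L)$, so we can continue with a $j$-noisy text for $L$ until the learner outputs $L$. The result is a noisy text for $K$ on which the learner outputs $L$ infinitely often, a contradiction.

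For sufficiency in (2), enumerate all the *hypotheses* $(K,j)$ with $K\in\mathcal L$ and $j\in\mathbb N$. Their noisy languages $N_j(K)$ are effectively regular, so inclusion between them is decidable. The learner follows Angluin [2]. After $t$ examples, it considers those of the first $t$ hypotheses whose noisy language contains the examples. It selects the first whose noisy language is minimal among these, and outputs its automaton for $K$. If there is none, the output is arbitrary.

Let the text enumerate $X=N_k(L)$, and let $f$ be a missing factor of $L$. If $N_j(K)\subseteq X$, then $j<(k+1)|f|$. Indeed, otherwise $N_j(K)$ would contain $yf^{k+1}$ for $y\in K$, contrary to Lemma 5. Applying Lemma 6 to these finitely many $j$, we obtain a finite $S\subseteq X$ such that no hypothesis satisfies $S\subseteq N_j(K)\subsetneq X$.

Let $(K,j)$ be the first hypothesis with $N_j(K)=X$. Eventually it is under consideration, all of $S$ has appeared, and every earlier hypothesis whose noisy language does not contain $X$ has been refuted. From then on $(K,j)$ is minimal, while the surviving earlier hypotheses are not. The learner therefore converges to $K$, and $K=L$ by separation.

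For (1), use the same learner with $j$ fixed to the given level. Lemma 6 then provides $S$ directly. The last assertion follows from (1), (2) and Theorem 4. ∎

In particular, both kinds of identifiability are PSPACE-complete for finite classes of automata. Since the condition on pairs is decidable, we can also construct robust classes that cannot be enlarged.

**Corollary 1.** *From a class $\mathcal L$ as in Theorem 5, one can computably enumerate a subclass that is identifiable at every level and is maximal in $\mathcal L$ with this property. If $\mathcal L$ has a thin member, the same holds for identification at unknown level.*

*Proof.* Go through the enumeration, and keep a language if it is distinguishable from all those already kept. For the second statement, keep it if it is thin and separated from all those already kept. The tests are effective by Theorem 4. By Theorem 5 the resulting class is identifiable (trivially so if it has one member), and it ceases to be so if any other member of $\mathcal L$ is added. ∎

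## 5 Denoising at every level

The second method of [3] accepts a word once its whole ball has been seen. With a total noise level $k$, including any noise added by the learner, it produces in the limit the language

$$C_k(L)=\{x:B_k(x)\subseteq N_k(L)\},$$

written $I_k(E_k(L))$ in [3]. The language $L$ is *closed at level $k$* if $C_k(L)=L$. The sets $C_k(L)$ increase with $k$, and we denote their union by $C_\infty(L)$. Thus $L$ is closed at every level exactly when $C_\infty(L)=L$.

The following description holds for all languages, regular or not.

**Theorem 6.** *For a language $L$ and a word $x$, the following are equivalent.*

1. *$x\notin C_\infty(L)$.*
2. *There are a cut $x=x_0x_1$ and a letter $a$ such that $d(x_0a^tx_1,L)>t$ for all $t\ge0$.*
3. *There are a cut $x=x_0x_1$ and a letter $a$ such that $d(x_0,y_0)+d(x_1,y_1)>|y|_a$ whenever $y_0yy_1\in L$.*

*Proof.* Condition (2) gives a word of $B_t(x)\setminus N_t(L)$ for each $t$, so it implies (1).

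Assume (1) and fix $t$. For any $k$, take $w\in B_k(x)\setminus N_k(L)$ and a script from $x$ to $w$ with exactly $d(x,w)$ marks. We have $d(w,L)>d(x,w)>k-d(x,L)$. At most $|x|$ marks consume a letter of $x$. By minimality, each of the others inserts a letter at one of the $|x|+1$ cuts of $x$. For large $k$, at least $t$ of them insert the same letter $a$ at the same cut $x_0x_1$. Keep $t$ of these and undo all other marks. Lemma 1 gives $d(x_0a^tx_1,L)>t$.

Some cut and letter serve for infinitely many $t$. They then serve for all $t$, because $d(x_0a^tx_1,L)-t$ is nonincreasing. This proves (2).

Finally,

$$d(x_0a^tx_1,L)-t=\min_{y_0yy_1\in L}\big(d(x_0,y_0)+d(a^t,y)-t+d(x_1,y_1)\big).$$

Here $d(a^t,y)-t\ge-|y|_a$, with equality when $t\ge|y|$. So (2) and (3) are equivalent. ∎

A letter $a$ is *bounded in $L$* if $\sup_{y\in L}|y|_a$ is finite.

**Corollary 2.** *We have $C_\infty(L)=\Sigma^*$ if and only if no letter is bounded in $L$. If $L$ is regular, then $C_\infty(L)$ is effectively regular, so it is decidable whether $L$ is closed at every level.*

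*Proof.* An unbounded letter cannot satisfy (3): take $y_0=y_1=\lambda$ and $y\in L$ with $|y|_a\ge|x|$. Conversely, if $|y|_a\le\ell$ for all $y\in L$, then $x=a^{\ell+1}$ satisfies (2).

Now let $L$ have an automaton with $n$ states. A letter is bounded exactly when it occurs on no cycle. For such a letter, put $J_a(p,q)=-\max\{|y|_a:y\in L_{pq}\}$ if $p\leadsto q$, and $J_a(p,q)=\infty$ otherwise. These entries are computable and greater than $-n$.

Condition (3) reads $F_{x_0}J_aG_{x_1}>0$, which depends only on $F_{x_0}$ and $G_{x_1}$ truncated at $n$. By (1), the words with a given truncated vector form an effectively regular language. The complement of $C_\infty(L)$ is a finite union of products of such languages. ∎

*Example 2.* A language other than $\Sigma^*$ with no bounded letter is closed at only finitely many levels. This applies to $a^*b^*$ and $a^+b^*$, although by Example 1 and Theorem 5 they form a class identifiable at every level. It also applies to the complement of a ball $B_r(u)$. The closedness asserted in [3, Example 1] therefore needs a restriction on the level, such as $k\le r$.

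Bounded letters, on the other hand, can protect any language. It is enough that words carry a begin marker and an end marker, even though the noise acts on the markers too.

**Proposition 1.** *Let $\Sigma=\Gamma\cup\{\triangleright,\triangleleft\}$, with two new letters. If a class $\mathcal L$ over $\Gamma$ is identifiable from clean text, then $\{\triangleright L\triangleleft:L\in\mathcal L\}$ is identifiable at unknown level.*

*Proof.* The largest number of letters $\triangleright$ in a word of $N_k(\triangleright L\triangleleft)$ is $k+1$, so $k$ can be identified in the limit. For $x\in\Gamma^*$, we claim that

$$x\in L\iff \triangleright x\triangleleft\triangleright^k\in N_k(\triangleright L\triangleleft).$$

The forward implication is clear. Conversely, each of the $k$ available operations must remove one $\triangleright$. The letter $\triangleleft$ is then untouched and must end the corrected word. So the operations delete the last $k$ letters, and $x\in L$.

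Using its current estimate of $k$, the learner extracts these words $x$ from the data and passes them to a learner for $\mathcal L$. Once the estimate is correct, that learner is reading a clean text for $L$. ∎

The same claim shows that $\triangleright K\triangleleft$ and $\triangleright L\triangleleft$ are distinguishable exactly when $K\ne L$. Distinguishability is therefore undecidable for context-free grammars.

## 6 Conclusion

Two regular languages that systematic noise does not confuse by an exponential level are never confused. This makes resistance to all levels of noise decidable, and PSPACE-complete. For classes of finite elasticity it determines when learning by reduction is possible, with or without knowledge of the level. Denoising by closure is more restrictive: unless some letter is bounded, it eventually accepts every word.

Some questions remain. The largest finite level at which two $n$-state automata first become confused lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n^2\log n)}$, and we do not know the right exponent. Our lower bounds use six letters and leave the binary case open. Finally, we have not bounded the time or the data that the learners need.

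## Appendix

We prove the lower bounds of Theorem 4. Both use the fact that a letter which must be corrected anyway can be replaced, at no extra cost, by an instruction to the automaton.

Let $\Gamma=\{\mathtt a,\mathtt b,\mathtt c\}$ and $\Sigma=\Gamma\cup\{\mathtt s,\mathtt t,\#\}$. Given languages $Z_1,\dots,Z_m\subsetneq\Gamma^*$, put

$$Z=\bigcap_{i=1}^mZ_i,\qquad L=\bigcup_{i=1}^m(\Gamma^*\mathtt s)^i\,\Gamma^*\,\mathtt t\,(\Gamma^*\setminus Z_i),\qquad K=L\cup\Gamma^*.$$

Suppose that the $Z_i$ have complete deterministic automata with $\ell$ states in total. Then $K$ and $L$ have deterministic automata with $O(\ell)$ states. These count the letters $\mathtt s$ and, on reading $\mathtt t$, start the complemented automaton selected by the count.

Both languages are thin, since they avoid $\#$. The largest number of letters $\#$ in a word of $N_i(K)$ or of $N_i(L)$ is $i$. Hence $N_i(K)=N_j(L)$ forces $i=j$, and $K$ and $L$ are separated if and only if they are distinguishable.

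**Lemma 7.** *If $Z$ is finite, then $K$ and $L$ are confused at some level.*

*Proof.* Choose $h\ge1$ greater than the length of every word of $Z$, and put $k=m+1+h$. It suffices to show that $N_k(\Gamma^*)\subseteq N_k(L)$.

A word of $N_k(\Gamma^*)$ has at most $k$ letters outside $\Gamma$. It can thus be written $v_0y_1v_1\cdots y_kv_k$ with $v_j\in\Gamma^*$ and $|y_j|\le1$. Replace $y_{m+1}$ by $\mathtt t$ and every later $y_j$ by $\mathtt a$. The suffix after this $\mathtt t$ has length at least $h$, so it lies in $\Gamma^*\setminus Z_i$ for some $i$. Replace $y_1,\dots,y_i$ by $\mathtt s$ and $y_{i+1},\dots,y_m$ by $\lambda$. The result is in $L$, and at most $k$ operations were used. ∎

**Lemma 8.** *Let $u_1,\dots,u_k\in\Gamma^*$. Suppose that $u_jy_{j+1}u_{j+1}\cdots y_ku_k\in Z$ for all $1\le j\le k$ and all $y_{j+1},\dots,y_k\in\Gamma\cup\{\lambda\}$. Then $K$ and $L$ are not confused at level $k$.*

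*Proof.* The word $w=\#u_1\#u_2\cdots\#u_k$ is in $N_k(K)$. If at most $k$ operations turn it into a word of $L$, each of them must remove a $\#$. That word is then $y_1u_1\cdots y_ku_k$ with $|y_j|\le1$ for all $j$. One of the $y_j$ is $\mathtt t$, and the suffix after it belongs to $\Gamma^*\setminus Z$. This contradicts the hypothesis. ∎

*Proof (of the lower bounds in Theo. 4).* It is PSPACE-complete to decide whether languages $A_1,\dots,A_m\subseteq\{\mathtt a,\mathtt b\}^*$, given by deterministic automata, have a common word [19]. Take $Z_i=A_i\,\mathtt c\,\Gamma^*$. If there is no common word, then $Z$ is empty and Lemma 7 applies. If $u$ is a common word, then Lemma 8 applies for every $k$, with all $u_j=u\mathtt c$. So $K$ and $L$ are distinguishable, or equivalently separated, exactly when there is a common word. This proves both hardness statements.

For the exponential level, write $\beta_\gamma=\mathtt b\,\mathtt a^\gamma\mathtt c$ for $1\le\gamma\le m$. Let $Z_i$ consist of the words

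$$y_1\beta_{\gamma_1}\cdots y_\ell\beta_{\gamma_\ell}\qquad(\ell\ge0,\ y_j\in\Gamma\cup\{\lambda\})$$

such that a larger number occurs between any two occurrences of $i$ in $\gamma_1,\dots,\gamma_\ell$. The factorisation into blocks is unique and can be read deterministically. An automaton for $Z_i$ needs only its position in the current block and one further bit, so it has $O(m)$ states. Hence $K$ and $L$ have deterministic automata with $O(m^2)$ states.

In a sequence satisfying all $m$ conditions, the largest number occurs at most once. By induction, such a sequence has length at most $2^m-1$. So $Z$ is finite, and $K$ and $L$ are confused at some level by Lemma 7.

This length is attained by the sequence defined by $\rho_1=(1)$ and $\rho_i=\rho_{i-1},\,i,\,\rho_{i-1}$. Every suffix of $\rho_m=(\gamma_1,\dots,\gamma_{2^m-1})$ satisfies all the conditions. By Lemma 8 with $u_j=\beta_{\gamma_j}$, the languages are not confused at level $2^m-1$, and therefore not at any lower level. ∎
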